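# Probability Estimation for Rare-Events Markov Sources Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating the probability of an observed string of length $n$ generated by an unknown Markov source of known order. The number of transition probabilities is comparable to $n$ or larger, so the source cannot be learned. We show that the normalized log-probability of the string can still be estimated consistently in mean, without assuming mixing, stationarity, irreducibility, reversibility, or any bound on the probabilities. Over a fixed alphabet, it suffices that the source have $o(n\log n)$ possible transitions, whatever its order. The exponent of the logarithm cannot be increased, even for three letters. Over a growing alphabet of size $S$, it suffices that the full transition table have $o(n\sqrt{\log n})$ entries, or that there be $O(n)$ possible transitions and the order grow faster than $\log\log(nS)$. For sparse sources of bounded order over a growing alphabet, no consistent estimator exists.

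## I. Introduction

In the conventional asymptotic of information theory, the source is fixed while the data grow, and every parameter is eventually learned. Wagner, Viswanath, and Kulkarni [1] argued that natural language calls for a *rare-events* regime, in which the number of parameters grows with the data. They showed that an i.i.d. source in this regime reveals the probability of its own output, although it does not reveal its distribution.

### A. Sources with Memory

The motivating example in [1] is not i.i.d. It is a tenth-order Markov model of English letters, whose transition table is sparse but still too large to learn. The results of [1] set this dependence aside. We return to the example and ask whether the probability of a text can be estimated when a typical context occurs in it only a few times.

The usual way to handle dependence is to assume rapid mixing, so that counts behave as they would for independent data. This assumption is questionable for text, which can leave a topic and never return. Without some such assumption the entropy rate cannot be estimated, since it may be determined by contexts that the string never reaches. The probability of the observed string, which is the quantity singled out in [1], involves only transitions that occurred. For this quantity, it turns out that long memory can replace mixing.

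### B. Contributions of this Paper

Let the source have known order $D$ and known alphabet size $S$. Suppose that at most $K$ strings of length $D+1$ can occur; the estimator is not told which ones. We show the following about the normalized log-probability of the observed string.

- For $D\le n$, an explicit estimator has mean absolute error
$$O\left(\sqrt{\frac{K}{nD}}+\frac{\log D+\log\log(nS)}{D}\right)$$
for every such source (Theorem 1).
- Over a fixed alphabet, consistent estimation is therefore possible whenever $K=o(n\log n)$ (Corollary 1). For $S=3$ and a suitable $D=\Theta(\log n)$, it is impossible when $K=n(\log n)^{1+c}$, for any $c>0$ (Theorem 3).
- Consistent estimation is possible for all Markov sources with $S^{D+1}=o(n\sqrt{\log n})$, however $S$ and $D$ vary with $n$ (Corollary 2).
- For sparse sources over large alphabets, the order must tend to infinity (Proposition 2). Knowledge of the order cannot be dispensed with (Proposition 3).

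It follows that, under these conditions, one can estimate how far any given compressor or language model falls short of the true source on the observed text. One can also estimate the entropy rate whenever the normalized log-probability converges to it in mean.

The results concern what is possible asymptotically. The constants are very large, and we do not claim that the rate in Theorem 1 is optimal.

### C. Connections to the Literature

For i.i.d. sources on $K$ symbols, Paninski [2] showed that entropy can be estimated from $o(K)$ samples. The threshold $K/\log K$ is due to Valiant and Valiant [3], and the minimax rate to Jiao et al. [4] and Wu and Yang [5].

The closest result with memory is that of Han et al. [6]. They show that on the order of $S^2/\log S$ observations are needed, and suffice, to estimate the entropy rate of a first-order chain. Their upper bound assumes that the chain is stationary and reversible, with relaxation time $O(S/\log^3 S)$. The analysis of Kamath and Verdú [7] also uses a spectral gap. Extensions of Good-Turing estimation to dependent data [8], [9] assume mixing.

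Guarantees without a mixing time are known for prediction [10] and for learning binary sources of bounded bias [11], but there the sample is large enough to learn the relevant transitions. Block and match-length entropy estimators [12], [13] are consistent for a fixed source. We know of no earlier result on sequence probabilities for high-order sources that cannot be learned.

Several of our tools are borrowed. Approximating the logarithm by functions that have unbiased estimators follows [1], [4], [5], and extrapolating from thinned counts goes back to Good and Toulmin [14]. One lemma uses the pointers of Ziv and Lempel [15]. Theorem 2 treats each context separately, as in [6], and the converse adapts the moment-matching priors of [5], [6]. The main new step shows that, after a data-driven pruning, the counts of an arbitrary Markov chain are nearly Poisson. Long memory then ensures that the pruned part carries little information.

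### D. Outline

Section II describes the model. Section III gives the main estimator, Section IV treats large alphabets, and Section V gives the converse results. Longer proofs are in Appendices A through D.

## II. The Markov Rare-Events Model

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

**Definition 1.** *A source in $\mathcal M(S,D,K)$ consists of an initial context of $D\ge1$ letters from an alphabet of size $S\ge2$, and a time-invariant law $P$ for the next letter given the preceding $D$. At most $K$ strings of length $D+1$ may have positive probability of ever occurring.*

We observe the initial context and the next $n\ge2$ letters, $\mathbf X$. The target is
$$\ell=-\log P(\mathbf X)=-\sum_{u=1}^n\log P(X_u\mid X_{u-D},\dots,X_{u-1}).$$
A random initial context is handled by conditioning on it. The minimax error is
$$\mathcal E_n(S,D,K)=\inf_{\hat\ell}\ \sup_{\mathcal M(S,D,K)}\ \frac1nE|\hat\ell-\ell|.$$
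The parameters may depend on $n$, and *consistent* estimation means $\mathcal E_n\to0$. The rare-events regime is $K=\Theta(n)$. Two elementary bounds cover the degenerate cases.

**Proposition 1.** (a) $E\ell\le\lceil n/D\rceil\log K$. (b) *If $S^{D+1}=o(n)$, then $\mathcal E_n\to0$.*

*Proof:* Any $D$ consecutive letters take at most $K$ values, which gives (a). For (b), let $\hat\ell\le\ell$ be the value of $\ell$ under the maximum likelihood source. Then $Ee^{\ell-\hat\ell}$ is at most the number of tables of transition counts. By Jensen's inequality, $E(\ell-\hat\ell)\le\log\binom{n+S^{D+1}}{n}=o(n)$. □

## III. A Consistent Sequence-Probability Estimator

Maximum likelihood is not consistent in the rare-events regime. For fair coin tosses with $2^D=n$, a constant fraction of the contexts occur only once, and it assigns their successors probability one.

Estimators for i.i.d. sources remove this bias with large alternating coefficients, which cancel when counts are Poisson. Markov counts need not be Poisson. A source can travel three times around a long loop, making occasional random detours, so that many contexts occur exactly three times. Our estimator therefore has two parts: a correction for Poisson counts, and a rule that discards repeated passages.

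### A. Estimating a Logarithm from a Count

Fix an integer $M\ge1$ and put $A=6^M$. With $U_{M-1}$ the Chebyshev polynomial of the second kind, define
$$q(y)=\frac{y\,U_{M-1}(\sqrt y)^2}{M^2}=\sum_{j=1}^Mq_jy^j,\qquad \kappa(x)=q(e^{-x/M}),$$
$$g(k)=\sum_{j=1}^Mq_j\int_0^{j/M}\frac{1-(1-x)^k}{x}\,dx,\qquad G(\mu)=\int_0^\mu\frac{1-\kappa(x)}{x}\,dx .$$

**Lemma 1.**

(a) $0\le\kappa(x)\le\min\{1,1/(Mx)\}$ *and* $0\le G'(x)\le\min\{A,1/x\}$.

(b) $|g(k)-g(k-1)|\le A/k$ *for $k\ge1$.*

(c) *If $k$ is Poisson with mean $\mu$, then $Eg(k)=G(\mu)$. If $k$ is a sum of independent Bernoulli variables with means $\pi_j$, and $\mu=\sum_j\pi_j$, then*
$$|Eg(k)-G(\mu)|\le CA\,\frac{\sum_j\pi_j^2}{(1+\mu)^2}.$$

Part (a) implies that, for $0<p\le1$,
$$0\le\log\frac1p-\big[G(\mu)-G(\mu p)\big]\le\min\left\{\log\frac1p,\ \frac1{M\mu p}\right\}.\tag{1}$$
Thus a transition can be handled even if its expected count $\mu p$ is small, provided that it is large compared with $1/M$.

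### B. The Estimator

Write each letter with $b=\lceil\log_2S\rceil$ bits, and put $N=bn$ and $d=bD$. The string becomes $Y_0,\dots,Y_{N-1}$. The *state* $Z_u$ consists of the last $D$ complete letters before $Y_u$, together with the bits of the current letter emitted so far. The states form a Markov chain, and each state determines the preceding $d$ bits. Write $P(y\mid z)$ for the law of the next bit and $\sigma_u=-\log P(Y_u\mid Z_u)$, so that $\ell=\sum_u\sigma_u$.

Set
$$T=16Ad\lceil\log N\rceil,\qquad w=T^{10},\qquad\Lambda=T^{71}.$$
Cut the positions into blocks $I_1,\dots,I_B$ of length $\Lambda$, the last possibly shorter. Let $V_i$ be the set of states visited in block $i$. For $z\in V_i$, let $y_i(z)$ be the bit emitted at the first visit to $z$ in that block. Put $\ell_i=\sum_{u\in I_i}\sigma_u$.

**Definition 2.** *For each block $i$, start with $U=V_i$ and examine the blocks $j\ne i$ in order. If $|V_j\cap U|\ge w$, call $j$ a* relative *of $i$ and replace $U$ by $U\setminus V_j$. Let $R_i$ be the final value of $U$. For $z\in V_i$, let*
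$$k_i(z)=|\{j\ne i:z\in V_j\}|,\qquad k_i'(z)=|\{j\ne i:z\in V_j,\ y_j(z)=y_i(z)\}|.$$
*The estimator is $\hat\ell=\sum_i\hat\ell_i$, where*
$$\hat\ell_i=\sum_{z\in R_i}\big[g(k_i(z))-g(k_i'(z))\big].$$

**Theorem 1.** *For every $M\ge1$, every $n\ge D$, and every source in $\mathcal M(S,D,K)$,*
$$\frac1nE\sum_i|\hat\ell_i-\ell_i|\le C\left(\frac{K}{nM}+\frac{M+\log D+\log\log(nS)}{D}\right).$$
*In particular, taking $M=\lceil\sqrt{KD/n}\rceil$ gives*
$$\mathcal E_n(S,D,K)\le C\left(\sqrt{\frac K{nD}}+\frac{\log D+\log\log(nS)}D\right).$$

The first bound shows that the estimator also locates the information within the string, block by block. When $K=O(n)$, one can take $M=\lceil\sqrt D\rceil$ without knowing $K$.

The proof, in Appendix B, has three ideas. First, the blocks are independent given the states at their boundaries, and those states carry little information. Second, a count can then fail to be Poisson only if some block is likely to visit the state in question. By the Markov property, any other block that visits this state continues in the same way, so the two blocks tend to be relatives. Third, a state shared with a relative can be described by a short pointer, and it determines $D$ letters. The discarded positions therefore contribute little to $\ell$.

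**Corollary 1.** *If $S$ is fixed and $K=o(n\log n)$, then $\mathcal E_n(S,D,K)\to0$ for every sequence of orders $D$.*

*Proof:* Pass to subsequences. If $S^{D+1}=o(n)$, use Proposition 1(b). If $D>n$, the estimate $0$ is consistent by Proposition 1(a). Otherwise $D=\Omega(\log n)$, and Theorem 1 applies. □

## IV. Large Alphabets

Theorem 1 requires long memory. If the alphabet is large and the full transition table is not much larger than $n$, then a typical context occurs many times and a simpler method works.

**Theorem 2.** *If $K=S^{D+1}\le n\log S$, then*
$$\mathcal E_n(S,D,K)\le C\left(\sqrt{\frac K{n\log S}}+S^{-1/8}\right).$$

For $D=1$ and $S\to\infty$, this shows that the sample size $n\gg S^2/\log S$ of [6] suffices for the sequence probability of every chain. The two theorems together cover all alphabet sizes and orders.

**Corollary 2.** *If $S^{D+1}=o(n\sqrt{\log n})$, then $\mathcal E_n(S,D,S^{D+1})\to0$.*

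*Proof:* By Proposition 1(b), it suffices to consider subsequences on which $S^{D+1}=\Omega(n)$. For large $n$, either $\log S\ge\frac12\sqrt{\log n}$ or $D\ge\sqrt{\log n}$. Use Theorem 2 in the first case and Theorem 1 in the second. □

## V. Converse Results

The first converse concerns the number of transitions.

**Theorem 3.** *For every $c>0$ there are $\epsilon>0$ and orders $D_n=\Theta(\log n)$ such that, for all large $n$,*
$$\mathcal E_n\big(3,D_n,n(\log n)^{1+c}\big)\ge\epsilon.$$

The next shows that sparse sources need long memory.

**Proposition 2.** *If $D+1\le n/2$, then*
$$\mathcal E_n(3n,D,3n)\ge\frac{\log2}{2n}\left\lfloor\frac n{D+1}\right\rfloor.$$

*Proof:* Let the $u$th letter be $(u,y_u)$ for $1\le u\le n$, preceded by a repeated start symbol and followed by a repeated end symbol. Let $y_u$ be a fair bit if $D+1$ divides $u$, and zero otherwise. At most $2(n+D+1)\le3n$ strings of length $D+1$ can occur, and $\ell=\lfloor n/(D+1)\rfloor\log2$.

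Now draw the bits in advance and build them into a deterministic source. The observation has the same law, but $\ell=0$. □

**Proposition 3.** *Let $D=\lfloor\log_2n\rfloor$ and $D'=\lceil3\log_2n\rceil$. No estimator is consistent on $\mathcal M(2,D,2n)\cup\mathcal M(2,D',2n)$, even if it sees the $D'$ letters preceding $\mathbf X$.*

*Proof:* Fair coin tossing belongs to the first class and has $\ell=n\log2$. Arrange its $n+D'$ observed bits in a circle. With probability $1-O(1/n)$, no string of length $D'$ is repeated. The same observation is then produced by a deterministic periodic source in the second class, for which $\ell=0$. □

Two gaps remain. Corollary 1 and Theorem 3 locate the threshold only to within a factor $(\log n)^{o(1)}$. For sparse sources with $S$ and $K$ of order $n$, we do not settle the case in which $D\to\infty$ but $D=O(\log\log n)$.

## Appendix A: The Logarithm Estimator

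*Proof of Lemma 1:* Since $U_{M-1}(\cos\vartheta)=\sin M\vartheta/\sin\vartheta$, we have $q(1)=1$ and
$$0\le q(y)\le\min\left\{1,\frac y{M^2(1-y)}\right\},\qquad0\le y<1.$$
At $y=e^{-x/M}$ we have $y/(1-y)\le M/x$, which gives the bound on $\kappa$. The Chebyshev recursion shows that the absolute coefficients of $U_m$ sum to at most $(1+\sqrt2)^m$. Hence $\sum_j|q_j|\le A$, and
$$1-\kappa(x)=\sum_jq_j(1-e^{-jx/M})\le Ax.$$
This proves (a). For (b), note that $|g(k)-g(k-1)|\le A\int_0^1(1-x)^{k-1}dx$.

A change of variables gives
$$G(\mu)=\sum_jq_j\int_0^{j/M}\frac{1-e^{-x\mu}}x\,dx.$$
For a Poisson count, $E(1-x)^k=e^{-x\mu}$. For a Bernoulli sum and $0\le x\le1$, replacing one factor at a time gives
$$0\le e^{-x\mu}-\prod_j(1-x\pi_j)\le\frac e2\,x^2e^{-x\mu}\sum_j\pi_j^2.$$
Since $\int_0^1xe^{-x\mu}dx\le C/(1+\mu)^2$, part (c) follows. □

## Appendix B: The Sequence-Probability Estimator

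We have $N/d=n/D$ and $\log T\le C(M+\log D+\log\log(nS))$. It therefore suffices to prove
$$E\sum_i|\hat\ell_i-\ell_i|\le C\left(\frac KM+\frac{N\log T}d\right).\tag{2}$$

Suppose first that $\Lambda>N$, so that there is one block and $\hat\ell=0$. If $K\le T^{72}$, then (2) follows from Proposition 1(a). Otherwise $E\ell\le N\le K/M$. From now on $\Lambda\le N$, and so $B\Lambda\le2N$.

### The skeleton

Let $\Sigma$ be the list of the first states of the blocks. At a given position the state is specified by at most $2d$ bits, so
$$H(\Sigma)\le2dB.\tag{3}$$
Given $\Sigma$, the contents $\omega_1,\dots,\omega_B$ of the blocks are independent. Define
$$\pi_j(z)=\Pr(z\in V_j\mid\Sigma),\qquad\mu(z)=\sum_j\pi_j(z).$$
Let $\chi_u$ indicate that $u$ is the first visit to $Z_u$ in its block. Put
$$\beta_u(y)=\Pr(Y_u=y\mid\Sigma,Y_{<u}),\qquad\delta_u=|\beta_u(1)-P(1\mid Z_u)|.$$
These depend only on $\Sigma$ and the earlier bits of the block containing $u$. Pinsker's inequality and the chain rule give
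$$2E\sum_u\delta_u^2\le H(\Sigma).\tag{4}$$

Call $z$ *light* if $\mu(z)\le T^4$. Let $H_j$ be the set of light states with $\pi_j(z)\ge\frac12T^{-7}$. These are the states for which block $j$ could spoil the Poisson approximation. With $\rho=2T^{11}$, each state lies in at most $\rho$ of the sets $H_j$, and $\mu\le\rho\pi_j$ on $H_j$.

The next lemma shows that a block that meets $H_j$ usually meets it many times.

**Lemma 2.** *With $h=T^{25}$,*
$$E\sum_{i,j}|V_i\cap H_j|\,1\{|V_i\cap H_j|<h\}\le CNT^{-4}.$$

*Proof:* Let $L=T^{40}$, and let the chain continue beyond time $N$. Let $\tau_u$ be the total variation distance between the laws of $(Y_u,\dots,Y_{u+L-1})$ given $(\Sigma,Y_{<u})$ and given $Y_{<u}$ alone. As in (4), $2E\sum_u\tau_u^2\le LH(\Sigma)$. Hence
$$E\sum_u\tau_u\le CN\sqrt{Ld/\Lambda}\le CNT^{-15}.\tag{5}$$

Let $F_{u,j}$ be the event that $\{Z_u,\dots,Z_{u+L-1}\}$ contains fewer than $h$ elements of $H_j$. Holding the set $H_j$ fixed, let $f_j(z)$ be the probability of this event for the unconditioned chain started at $z$. By the Markov property,
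$$|\Pr(F_{u,j}\mid\Sigma,Y_{<u})-f_j(Z_u)|\le\tau_u.\tag{6}$$

If $|V_i\cap H_j|<h$, then $F_{u,j}$ holds at all but the last $L$ positions of block $i$. By (6), the expectation in the lemma is at most
$$\rho BL+\rho E\sum_u\tau_u+E\sum_j\sum_{z\in H_j}\mu(z)f_j(z).\tag{7}$$
In the last term, use $\mu\le\rho\pi_j$ and then apply (6) within block $j$. This bounds that term by
$$\rho E\sum_u\tau_u+\rho E\sum_j\sum_{u\in I_j}\chi_u1\{Z_u\in H_j\}1_{F_{u,j}}.$$

Among any $L$ consecutive positions of $I_j$, fewer than $h$ contribute to the inner sum. Indeed, their states are distinct elements of $H_j$, and all lie in the window that starts at the earliest of them. The double sum is therefore at most $Bh\Lambda/L\le2NT^{-15}$. Combining this with (5) and (7) proves the lemma. □

### Conditioning on the relatives

Fix a block $i$. Let $J_i$ be its set of relatives, so that $|J_i|\le W:=\Lambda/w$. Let $U_j$ be the value of $U$ just before block $j$ is examined. Let $p_j$ be the probability that $j$ becomes a relative, given $\Sigma$, $\omega_i$, and the blocks examined earlier. Then
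$$E\sum_jp_j\le W,\qquad E\sum_{j\notin J_i}\log\frac1{1-p_j}\le W,\tag{8}$$
where the sums exclude $i$. The second bound follows from $-(1-p)\log(1-p)\le p$.

Let $\mathcal G_i$ be generated by $\Sigma$, $\omega_i$, $J_i$, and the contents of the relatives. It determines $R_i$ and every $U_j$ and $p_j$. Call the remaining blocks *free*. The conditioning constrains each free block separately. Given $\mathcal G_i$, the free blocks are therefore independent, and block $j$ has its law given $\Sigma$ conditioned on $|V_j\cap U_j|<w$. This event has probability $1-p_j$.

For free $j$, put
$$\tilde\pi_j(z)=\Pr(z\in V_j\mid\mathcal G_i),\qquad\tilde\pi_j(z,y)=\Pr(z\in V_j,\ y_j(z)=y\mid\mathcal G_i).$$
Set both to zero for all other $j$, and let $\tilde\mu(z)$ and $\tilde\mu(z,y)$ be their sums over $j$. We suppress the dependence on $i$. For $z\in R_i$, the counts $k_i(z)$ and $k_i'(z)$ are, given $\mathcal G_i$, Bernoulli sums with means $\tilde\mu(z)$ and $\tilde\mu(z,y_i(z))$.

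Call a pair $(i,z)$ with $z\in R_i$ *regular* if the following hold, where $y=y_i(z)$:

1. $P(y\mid z)\ge1/T$;
2. $1+\tilde\mu(z)\ge(1+\mu(z))/T$;
3. $|\tilde\mu(z,y)-\tilde\mu(z)P(y\mid z)|\le T^{-3}(1+\tilde\mu(z))$;
4. $\sum_j\tilde\pi_j(z)^2\le T^{-3}(1+\tilde\mu(z))^2$.

**Lemma 3.** *The expected number of irregular pairs is at most $CN/T$.*

*Proof:* *Condition 1.* At each position, the probability of emitting a bit whose probability is below $1/T$ is at most $1/T$.

*Condition 2.* Failure implies $\mu(z)>T-1$ and $\tilde\mu(z)<\mu(z)/8$. By Markov's inequality, $k_i(z)<\mu(z)/4$ then has probability at least $1/2$ given $\mathcal G_i$. Given only $\Sigma$ and $\omega_i$, however, $k_i(z)$ has mean at least $\mu(z)-1$ and variance at most $\mu(z)$. By Chebyshev's inequality, failure has probability at most $C/T$ for each $z\in V_i$.

*Condition 3.* Its left side, which we call $\Delta_i(z)$, is the same for both values of $y$. For $u$ in a free block, let $\tilde\beta_u$ be the probability that $Y_u=1$ given $\mathcal G_i$ and the earlier bits of that block. With sums over positions in free blocks,
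$$\Delta_i(z)=\Big|E\Big[\sum_u\chi_u1\{Z_u=z\}\big(\tilde\beta_u-P(1\mid z)\big)\,\Big|\,\mathcal G_i\Big]\Big|.$$
The Cauchy–Schwarz inequality gives $\Delta_i(z)^2\le2\tilde\mu(z)(a_i(z)+b_i(z))$, where
$$a_i(z)=E\Big[\sum_u1\{Z_u=z\}(\tilde\beta_u-\beta_u(1))^2\,\Big|\,\mathcal G_i\Big],\qquad b_i(z)=E\Big[\sum_u1\{Z_u=z\}\delta_u^2\,\Big|\,\mathcal G_i\Big].$$

The law of a free block $j$ given $\mathcal G_i$ has relative entropy $-\log(1-p_j)$ with respect to its law given $\Sigma$. Pinsker's inequality, the chain rule, and (8) give $2E\sum_za_i(z)\le W$. By the independence of the blocks given $\Sigma$,
$$E\sum_i\sum_{z\in V_i}\frac{b_i(z)}{1+\mu(z)}\le E\sum_{u=0}^{N-1}\delta_u^2\,\frac{\mu(Z_u)}{1+\mu(Z_u)}\le\frac{H(\Sigma)}2.$$
Under condition 2,
$$\frac{\Delta_i(z)^2}{(1+\tilde\mu(z))^2}\le2a_i(z)+\frac{2Tb_i(z)}{1+\mu(z)}.$$
The expected number of pairs that satisfy condition 2 but not condition 3 is thus at most $T^6(BW+TH(\Sigma))\le CN/T$.

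*Condition 4.* If $z$ is not light, condition 2 gives $1+\tilde\mu(z)\ge T^3$, which implies condition 4. Suppose that $z$ is light. Call a free block *unlikely* if $1-p_j<T^{-4}$. If $j$ is not unlikely and $z\notin H_j$, then
$$\tilde\pi_j(z)\le\frac{\pi_j(z)}{1-p_j}\le\tfrac12T^{-3}.$$
Let $r_i(z)$ be the sum of $\tilde\pi_j(z)$ over the free blocks that are unlikely or have $z\in H_j$. Condition 4 can fail only if $r_i(z)>\frac12T^{-3}$. It therefore suffices to show
$$E\sum_i\sum_{z\in R_i}r_i(z)\le CNT^{-4}.\tag{9}$$

Each free block contains fewer than $w$ states of $R_i$, because $R_i\subseteq U_j$. By (8), the expected number of unlikely blocks is
$$E\sum_j(1-p_j)1\{1-p_j<T^{-4}\}\le2T^{-4}W.$$
These blocks contribute at most $2T^{-4}B\Lambda$ to (9).

The remaining contribution is at most $E\sum_i\sum_{j\text{ free}}|V_j\cap R_i\cap H_j|$. Lemma 2 covers the pairs with $|V_i\cap H_j|<h$. For each $i$ there are at most $\rho\Lambda/h$ other values of $j$, and each contributes less than $w$. Their total is at most $B\rho\Lambda w/h\le CNT^{-4}$. □

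Define
$$\ell_i^*=\sum_{z\in R_i}\big[G(\tilde\mu(z))-G\big(\tilde\mu(z)P(y_i(z)\mid z)\big)\big].$$

**Lemma 4.** $E\sum_i|\hat\ell_i-\ell_i^*|\le CN/d$.

*Proof:* Condition on $\mathcal G_i$. For a regular pair, write $m=\tilde\mu(z)$, $m'=\tilde\mu(z,y)$, and $p=P(y\mid z)$. Conditions 1 and 3 give
$$|m'-mp|\le T^{-2}(1+mp),\qquad1+m'\ge\frac{1+m}{2T}.$$
Since $G'(x)\le2A/(1+x)$, we have $|G(m')-G(mp)|\le CAT^{-2}$. By condition 4 and Lemma 1(c), the conditional means of $g(k_i(z))$ and $g(k_i'(z))$ are within $CA/T$ of $G(m)$ and $G(m')$. A regular pair thus contributes at most $CA/T$ to the conditional bias.

An irregular pair contributes at most $C(A+\log N)$, by Lemma 1(c) and the bound $0\le G\le1+\log(AN)$ on $[0,N]$. By Lemma 3, the expected total absolute bias is at most $CN(A+\log N)/T\le CN/d$.

By Lemma 1(b), omitting a free block $j$ changes $\sum_{z\in R_i}g(k_i(z))$ by at most $\sum_{z\in V_j\cap R_i}A/k_i(z)$. This sum has fewer than $w$ terms. The squares of these changes therefore sum, over $j$, to at most $wA^2\Lambda$. The same holds with $k_i'$ in place of $k_i$. By the Efron–Stein inequality [16, Theorem 3.1], the conditional standard deviation of $\hat\ell_i$ is at most $2A\sqrt{w\Lambda}\le C\Lambda/d$. Summing over $i$ completes the proof. □

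### The discarded information

It remains to compare $\ell_i^*$ with $\ell_i$. Conditioning can make $\tilde\mu(z)$ much smaller than $\mu(z)$ because of relatives that might have occurred but did not. We make these visible with an auxiliary sample, which is used only in the proof.

Given $\Sigma$, draw $T^3$ further independent copies of every block. The *dictionary* of block $i$ consists of:

- its relatives;
- all copies of block $i$ and of its relatives;
- each copy of a free block $j$ that contains at least $w$ states of $U_j$.

By (8), the number $c_i$ of blocks in the dictionary satisfies
$$Ec_i\le W+T^3(1+2W)\le CT^{64}.\tag{10}$$
Call $u\in I_i$ *cheap* if $Z_u$ occurs in this dictionary or earlier in block $i$. Every position that is not cheap is the first visit to a state of $R_i$.

**Lemma 5.** $E\sum_{u\text{ cheap}}\sigma_u\le CN(\log T)/d$.

*Proof:* We describe $\omega_i$ to a decoder who knows $P$, $\Sigma$, the other blocks, and all the copies. First list the members of the dictionary, followed by a terminator. This costs at most $C(c_i+1)T$ nats.

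Next cut $I_i$ into at most $2\Lambda/d$ windows of length at most $d$. In each window, give the last cheap position $u$, or say that there is none. If there is one, give a pointer to an occurrence of $Z_u$ in the dictionary or earlier in the block, and give $Y_u$. This costs at most $\log(2(d+1)\Lambda(c_i+1))$ nats.

These data determine all bits of the window through position $u$. For a dictionary pointer, this is because $Z_u$ contains the preceding $d$ bits. For a pointer to an earlier position $v$, the decoder copies the bits before $u$ one at a time, at lag $u-v$. Any bits that it needs from before the block are contained in the block's first state. Encode each remaining bit of the window using $P$, at a cost equal to its value of $\sigma$. None of these remaining positions is cheap.

Each part of the description is coded with a probability distribution known to the decoder at that point, so the lengths satisfy Kraft's inequality. The expected length is at least the entropy of $\omega_i$ given the decoder's information, which is $H(\omega_i\mid\Sigma)$. By (10) and Jensen's inequality,
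$$\sum_iH(\omega_i\mid\Sigma)\le E\sum_{u\text{ not cheap}}\sigma_u+\frac{CN\log T}d.$$
The left side equals $E\sum_u\sigma_u-H(\Sigma)$. Now apply (3). □

**Lemma 6.** $E\sum_i|\ell_i-\ell_i^*|\le C(K/M+N(\log T)/d)$.

*Proof:* By (1), each position $u$ contributes between $0$ and $\sigma_u$ to $\ell_i-\ell_i^*$. Lemma 5 covers the cheap positions.

Call a reachable state *branching* if both bits are possible from it. At all other states $\sigma_u=0$. A context with $k$ possible next letters yields $k-1$ branching states, so there are at most $K$ of them. Among the positions that are not cheap and have branching states, we set aside three kinds.

First, there are those with $\beta_u(Y_u)>2P(Y_u\mid Z_u)$. Given $\Sigma$ and $Y_{<u}$, this event has probability at most $2\delta_u$. By (3) and (4), their expected number is at most $CNT^{-2}$.

Second, there are those with $\mu(Z_u)\le T^{-2}$. They are first visits, so their expected number is at most $KT^{-2}$.

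Third, there are those with $\mu(Z_u)>T^{-2}$ and $\tilde\mu(Z_u)<\mu(Z_u)/2$. Given the real data, a copy of block $j$ both enters the dictionary and contains $z$ with probability at least $\pi_j(z)-\tilde\pi_j(z)$. A state satisfying these two inequalities is therefore absent from the dictionary with probability at most
$$\exp\big(-T^3(\mu(z)-\tilde\mu(z))\big)\le e^{-T/2}.$$
The expected number of positions of this kind is at most $CNT^{-2}$.

Since $Y_u$ is binary, $E\sigma_u^2\le C$. By the Cauchy–Schwarz inequality, the three kinds together contribute at most
$$\frac{C\sqrt{N(N+K)}}T\le C\left(\frac Nd+\frac KM\right).$$

At every remaining position, (1) bounds the contribution by
$$\frac{2\chi_u\,1\{\beta_u(Y_u)\le2P(Y_u\mid Z_u)\}}{M\mu(Z_u)P(Y_u\mid Z_u)}.$$
Given $\Sigma$ and $Y_{<u}$, this has mean at most $8\chi_u/(M\mu(Z_u))$. Given $\Sigma$, the expected number of first visits to $z$ is $\mu(z)$. Each branching state therefore contributes at most $8/M$. □

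Lemmas 4 and 6 give (2), which proves Theorem 1.

## Appendix C: Large Alphabets

*Proof of Theorem 2:* Take $M=\lceil\log S/(16\log6)\rceil$, so that $A\le6S^{1/16}$.

We first estimate the entropy of a distribution $p$ on $S$ letters from an even number $m\ge\sqrt S$ of independent samples. Put $\lambda=m/4$. Use a Poisson$(\lambda)$ number of samples to form letter counts $k_a$. Let $\hat H$ be $G(\lambda)$ minus the average of $g(k_a)$ as $a$ runs over $m/2$ further samples.

Since $\kappa(x)\le2/(1+Mx)$, Lemma 1 and Jensen's inequality give
$$0\le H(p)-E\hat H=\sum_ap_a\int_{\lambda p_a}^\lambda\frac{\kappa(x)}x\,dx\le2\log\Big(1+\frac S{M\lambda}\Big)\le4\sqrt{\frac S{Mm}}.$$
The averaging contributes variance at most $CA^2(\log m)^2/m$. The Poisson Poincaré inequality and Lemma 1(b) give
$$\operatorname{Var}g(k_a)\le\lambda p_aA^2E(k_a+1)^{-2}\le\frac{2A^2}{\lambda p_a}.$$
The counts therefore contribute variance $\sum_ap_a^2\operatorname{Var}g(k_a)\le2A^2/\lambda$. If the Poisson number exceeds $m/2$, we output $0$ instead; this has probability $e^{-\Omega(m)}$. Altogether,
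$$E|\hat H-H(p)|\le C\left(\sqrt{\frac S{Mm}}+S^{-1/8}\right).\tag{11}$$

Realize the source by giving each context $s$ an independent i.i.d. list of successors, which are read one per visit. Let $n_s$ be the number of visits to $s$, and let $H_s$ be the entropy of its successor. Cut each list into batches of sizes $m_j=2^jm_0$, $j\ge0$, where $m_0=2\lceil\sqrt S\rceil$. Score each visit in batch $0$ as zero, and each visit in batch $j+1$ by the estimate formed from batch $j$. Let $\hat\ell$ be the total score.

Whether a batch is started is independent of its contents. The sizes of the started batches at $s$ sum to at most $2n_s+m_0$, and their square roots sum to at most $C\sqrt{n_s+m_0}$. By (11),
$$E\Big|\hat\ell-\sum_sn_sH_s\Big|\le S^Dm_0\log S+CE\sum_s\left[\sqrt{\frac{S(n_s+m_0)}M}+\frac{n_s+m_0}{S^{1/8}}\right].$$
The hypothesis gives $S^Dm_0\le Cn(\log S)/\sqrt S$. By the Cauchy–Schwarz inequality, the right side is at most $C(\sqrt{Kn/M}+nS^{-1/8})$.

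Finally, $\ell-\sum_sn_sH_s$ is a sum of martingale differences, each with variance at most $C\log^2S$. Its mean absolute value is at most $C\sqrt n\log S\le CnS^{-1/8}$. □

## Appendix D: The Converse

*Proof of Theorem 3:* We may assume $c\le1$. Let
$$L=\lceil4\log n\rceil,\qquad\Gamma=L^{2+c/4},\qquad r=\left\lfloor\frac{\log n}{20\log\log n}\right\rfloor.$$
Let $Q=2v$ be the largest even integer with $Q^{r+1}\le nL^{1+c/2}$. Then $Q=L^{20+o(1)}$ and $Q^{r+1}\sim nL^{1+c/2}$.

*Encoding.* We construct sources of order $r$ on $Q$ words. Spell each word with $a=\lceil\log_2Q\rceil$ bits followed by $a$ blanks. The result is a ternary source of order $D_n=2ar+a-1=\Theta(\log n)$. A string of length $D_n+1$ meets the bits of at most $r+1$ words. For large $n$, the number of such strings is therefore at most $2aQ^{r+1}\le n(\log n)^{1+c}$. The observation is determined by the first $m=\lceil n/(2a)\rceil$ words. Fix any initial context at a word boundary.

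*Two priors.* Let $\eta\le\log\Gamma$ be the error of the best uniform approximation of $\log x$ on $[1,\Gamma]$ by a polynomial of degree at most $L$. By the Markov brothers' inequality, the derivative of this polynomial is $O(L^2(\log\Gamma)/\Gamma)$. It therefore changes by $o(1)$ between $1$ and $L^{c/8}$, and so
$$2\eta\ge\frac c8\log L-o(1).$$
By the duality between polynomial approximation and moment matching [5], there are probability measures $\nu_0,\nu_1$ on $[1,\Gamma]$ with the same first $L$ moments for which the values $\gamma_\iota=\int\log x\,d\nu_\iota$ differ by $2\eta$.

Under hypothesis $\iota$, let $\theta$ have law $\nu_\iota(dx)/x$, with the remaining mass at zero. Then $E\theta=1$ and $E\theta\log\theta=\gamma_\iota$, and the first $L$ moments of $\theta$ agree under the two hypotheses.

For each choice of the most recent $r-1$ words, draw an independent $v\times v$ array of copies of $\theta$. Use it to form a $Q\times Q$ matrix, with rows indexed by the oldest word of the context and columns by the next word. The upper left quarter has entries $(1+\theta_{jk})/(4v)$. Let $\rho_j$ and $\rho_k'$ be the row and column sums of this quarter, and let $\bar\rho$ be their common average. Fill the other quarters as follows:

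- the upper right has entries $(1-\rho_j)/v$;
- the lower left has entries $(1-\rho_k')/v$;
- the lower right has entries $\bar\rho/v$.

If all row and column averages of the arrays are at most $2$, these matrices are doubly stochastic, with entries in $[1/(2Q),\Gamma/Q]$. Otherwise, use uniform matrices.

*The targets differ.* By Hoeffding's inequality, with probability at least $1-n^{-4}$ all row and column averages of $\theta$ and of $\theta\log\theta$ are within $1/L$ of their means. In that case each upper row has entropy $\log Q-\gamma_\iota/4+O(1)$, and each lower row has entropy $\log Q+O(1)$. Each new word lies in the first half of the word alphabet with conditional probability $1/2+O(1/L)$. Azuma's inequality now gives, with probability tending to one,
$$\ell/m=\log Q-\gamma_\iota/8+O(1).$$
Since $a=O(\log L)$, the values of $\ell/n$ under the two hypotheses are separated by a positive constant that depends only on $c$.

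*The observations are indistinguishable.* Change the law of one array entry at a time. There are at most $n^2$ entries. Fix all entries but one, and call its value $x$. Except with probability $n^{-4}$, all averages are at most $2$ for every $x\in[0,\Gamma]$. The transition matrix on contexts is then doubly stochastic and satisfies
$$P_x=(1-x/\Gamma)P_0+(x/\Gamma)P_\Gamma.$$

Let $\delta(s)$ be the total variation distance between row $s$ of $P_0$ and row $s$ of $P_\Gamma$. It equals $\Gamma/(4v)$ for one row and $\Gamma/(4v^2)$ for $v$ rows, and it vanishes elsewhere. Thus $\sum_s\delta(s)=\Gamma/Q$.

A step from $s$ can be generated as follows. With probability $1-\delta(s)$, use the common part of the two rows. Otherwise, *consult* a coin with bias $x/\Gamma$ to choose between their remainders. The probability of observing a given path with at most $L$ consultations is a polynomial in $x$ of degree at most $L$. Its average is the same under both hypotheses. It remains to bound the probability of more than $L$ consultations.

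The entries of $P_x^r$ lie in $[(2Q)^{-r},(\Gamma/Q)^r]$. Hence $P_x^r$ is a mixture of the uniform matrix, with weight $2^{-r}$, and another doubly stochastic matrix. For $j\ge r$, it follows that
$$\max_{z,s}P_x^j(z,s)\le Q^{-r}+(1-2^{-r})^{\lfloor j/r\rfloor-1}(\Gamma/Q)^r.$$
From any starting context, the expected number of consultations in $\lceil n/L\rceil$ steps is therefore at most
$$\alpha:=\frac\Gamma Q\left(\lceil n/L\rceil Q^{-r}+r+r(2\Gamma/Q)^r\right)=o(1).$$

Cover the observation by $L$ epochs of this length. By the strong Markov property, the number $\xi$ of consultations in an epoch satisfies $\Pr(\xi\ge j\mid\text{past})\le\alpha^j$. Thus $E[e^{2\xi}\mid\text{past}]\le e$ for large $n$, and the total exceeds $L$ with probability at most $e^{-L}\le n^{-4}$.

Summing over the entries, the laws of the observation under the two hypotheses are within $2n^{-2}$ in total variation. The targets are separated by a constant with probability tending to one, so the minimax error is bounded away from zero. □
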